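# On Consistency and Rates of M-smoothers for Images of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redescending M-kernel smoothers are known to be consistent at a jump if the noise is too weak to bridge it. We show that in dimension $d\ge2$ penalized M-smoothers need neither this condition nor smooth edges. A fixed bounded image of bounded variation is observed on a randomly shifted grid of $n^d$ points, and the errors may have any symmetric unimodal density. For every such image, the mean squared error averaged over the pixels along a Lipschitz piece of an edge tends to zero.

Let $R_n$ be the mean squared error over all pixels. If the noise can bridge a jump, the smallest value of $R_1+\dots+R_N$ which can be guaranteed on a large enough total variation ball has the exact order $(\log N)^{(d+1)/(2d)}$. Thus every fixed image can be reconstructed faster than the minimax rate, outside a set of resolutions of logarithmic density zero. For two-valued images, and for all images if $d\geq3$, we bound the whole sequence $(R_n)$. This bound is optimal for Gaussian errors.

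**Keywords:** nonparametric regression, M-estimation, jump preserving smoothing, bounded variation, wedgelets, consistency

**AMS Subject classification:** 62G08, 62G20, 62G35, 28A75

## 1 Introduction

Suppose that an image $m:[0,1]^d\to[0,1]$ has to be reconstructed from observations $Y_i=m(x_i)+\varepsilon_i$ on a grid with $n$ points per side, where the errors are independent and identically distributed. An edge passes by about $n^{d-1}$ of the $n^d$ pixels. A smoother which misjudges a fixed proportion of these pixels has a mean squared error of order at least $1/n$. We ask when this can be avoided.

Chu et al. (1998) proposed a redescending M-kernel smoother which is started at the observation in the centre of the window. Hillebrand and Müller (2006) proved its consistency at the design points next to a jump, and Hillebrand and Müller (2007) carried this over to edges and corners. Both results require that the distributions on the two sides of the jump have disjoint supports, which excludes Gaussian errors. For $d=1$ no estimator can do without such a condition, since moving a jump past one design point changes the distribution of only one observation.

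For $d\geq2$, information can be collected along the edge. For smooth edges this leads to rates faster than $1/n$, see Korostelev and Tsybakov (1993) and Donoho (1999). Faster rates are also known for images made of axis-parallel rectangles, see Chatterjee and Goswami (2021). Median filters and nonlocal means do not pass the order $1/n$ on the usual edge classes, see Arias-Castro and Donoho (2009) and Maleki et al. (2012).

If only the total variation is bounded, minimax theory suggests that nothing can be gained. The minimax risk is then of order $1/n$ up to logarithmic factors, see Hütter and Rigollet (2016), Sadhanala et al. (2016) and del Álamo et al. (2021). However, the least favourable image changes with $n$, whereas consistency concerns a fixed image. Brown et al. (1997) discuss this distinction for classical smoothness classes. Here it decides whether the edge pixels can be recovered.

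The reason is that roughness at one scale uses up part of the total variation. Let an edge carry bumps which are $k$ pixels wide and have slope $\beta$. They cannot be detected if $k^d\beta\approx1$, and then they spoil a proportion $a=k\beta$ of the edge pixels. They also enlarge the edge by a proportion $\beta^2=a^p$, where
$$p:=\frac{2d}{d-1}.$$
This suggests that the proportions of spoiled edge pixels at the resolutions $n=2^j$ form a sequence in $\ell^p$. Small isolated spots cause a second kind of error. We show that these two effects determine the attainable risk.

All results are for a grid with a uniformly distributed offset. The upper bounds hold under an Assumption $\mathcal A$ which covers all symmetric unimodal error densities. Write $R_n$ for the mean squared error.

* For every image of bounded variation, the squared error averaged along any Lipschitz piece of an edge tends to zero (Theorem 1).
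* If the image takes only the values 0 and 1, or if $d\geq3$, then $nR_n\le a_j+j^{1/d}b_j$ for $2^j\le n<2^{j+1}$, with $a\in\ell^p$ and $b\in\ell^1$ (Theorem 2).
* For every image of bounded variation, $\sum_{n\le N}R_n=O((\log N)^{1-1/p})$ (Theorem 3). In the plane this means a risk of at most about $n^{-1}(\log n)^{-1/4}$ at most resolutions.
* The last order cannot be improved if the error distributions on the two sides of a unit jump overlap. For Gaussian errors, neither term of Theorem 2 can be improved (Theorem 4).

All our estimators are penalized M-estimators, but the penalty differs between the theorems. The estimator of Theorem 1 can be computed in polynomial time. We make no such claim for the others.

Several ideas come from elsewhere. Penalization by code length goes back to Barron and Cover (1991), wedgelets to Donoho (1999), and their predictive coding across scales is found in Chandrasekaran et al. (2009). Our main tool, Lemma 2, is a square function estimate for sets on which nothing but a perimeter bound is imposed. It is related to the estimates of Dorronsoro (1985) for functions, Jones (1990) for curves and David and Semmes (1993) for uniformly rectifiable sets. The use of lines in its proof follows Cheeger et al. (2011), see also Orponen (2021).

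For $d=2$, the exponent $1-1/p=3/4$ is the one in the matching theorem of Leighton and Shor (1989). Our lower bound adapts their multiscale construction, and the intermediate estimate (7) is essentially known, see Talagrand (2014, Chapter 4) and Ding and Wirth (2023). A link between integrated risks and Gaussian suprema also appears in Zadik (2026).

Section 2 contains the assumptions and an oracle inequality. Consistency at jump points is shown in Section 3. The upper bounds follow in Sections 4 and 5, and the lower bounds in Section 6.

## 2 Assumptions, definition of $m_n$ and an oracle inequality

A *code* is a countable family $\mathcal V$ of functions with lengths $\lambda(v)\geq0$ such that $\sum_{v}e^{-\lambda(v)}\le2$. Given a code, a score function $\rho$ and a constant $A$, the estimator is
$$m_n:=\arg\min_{v\in\mathcal V}\Big\{\sum_i\rho(Y_i-v(x_i))+A\lambda(v)\Big\}.\tag{1}$$
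Here the functions $v$ are first truncated to $[0,1]$, and ties are broken in a fixed order. The minimum exists because only finitely many $v$ have a length below a given bound.

We use the following conditions on the errors.

$\mathcal A$ The function $\rho$ has Lipschitz constant at most 1. There are $c_1,c_2>0$ with
$$c_1t^2\le E[\rho(\varepsilon_i-t)-\rho(\varepsilon_i)]\le c_2t^2\qquad\text{for }|t|\le1,$$
and $A\geq1/c_1$.

$\mathcal B$ The errors have a density $f$ with $\omega:=\int\min\{f(y),f(y-1)\}\,dy>0$.

$\mathcal B_0$ The errors are $N(0,\sigma^2)$ with $\sigma>0$.

Assumption $\mathcal A$ holds with the redescending score $\rho(y)=-e^{-y^2/2}$ and a large enough $A$ for every symmetric unimodal density. Indeed, such a density is a mixture of uniform densities on intervals $[-z,z]$. For each of these, the derivative of the expectation in $t$ is $e^{-(z^2+t^2)/2}\sinh(zt)/z$. For $0\le t\le1$ this lies between $te^{-(z^2+1)/2}$ and $t$.

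Two more conditions are always in force.

$\mathcal C1$ The dimension is $d\geq2$. The design points are $x_i=(i+U)/n$ for $i\in\{0,\dots,n-1\}^d$, where $U$ is observed and uniformly distributed on $[0,1)^d$. The errors are independent, identically distributed and independent of $U$.

$\mathcal C2$ For some $V\geq1$, the image belongs to the class $\mathcal M(V)$ of Borel functions $m:[0,1]^d\to[0,1]$ with total variation at most $V$ in the open cube.

The offset $U$ gives a meaning to point values of a function which is only determined almost everywhere. The risk of an estimator $\hat m$ is
$$R_n(\hat m,m):=E\,\frac1{n^d}\sum_i(\hat m(x_i)-m(x_i))^2.$$
Unless stated otherwise, the letters $c$ and $C$ denote positive constants which depend only on $d,c_1,c_2,A,\omega,\sigma$. We write $|E|$ for the volume of a set and $\|\cdot\|$ for the $L^2$-norm.

Functions on the cube are extended by zero, and $TV$ denotes the total variation in $\mathbb R^d$. Thus $TV(m)\le V+2d$. The perimeter of a set is $\operatorname{Per}(E):=TV(1_E)$. We use the following standard facts, see Ambrosio et al. (2000, Chapter 3).

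* $TV(u)=\int\operatorname{Per}(\{u>t\})\,dt$ (coarea formula).
* A bounded set satisfies $|E|^{1-1/d}\le C\operatorname{Per}(E)$. If $E$ and its complement each fill a fixed proportion of a cube of side $\ell$, the perimeter inside that cube is at least $c\ell^{d-1}$.
* If $\Pi_l$ averages over the dyadic cubes of side $2^{-l}$, then $TV(\Pi_lu)\le C\,TV(u)$ and $\int|u-\Pi_lu|\le C2^{-l}TV(u)$.

For a code and $t>0$ put
$$K(u,t):=\inf_{v\in\mathcal V}\{\|u-v\|^2+\lambda(v)t^{-d}\}.$$

**Lemma 1** *Let Assumption $\mathcal A$ hold and condition on $U$. Let $\Omega$ be a fixed set of design points and put $S(v):=\sum_{x_i\in\Omega}(v(x_i)-m(x_i))^2$. Let $\tilde v$ be a random member of a code of $[0,1]$-valued functions on $\Omega$. Suppose that, for a fixed $[0,1]$-valued $v$ and a fixed $D\geq0$,*
$$\sum_{x_i\in\Omega}\rho(Y_i-\tilde v(x_i))+A\lambda(\tilde v)\le\sum_{x_i\in\Omega}\rho(Y_i-v(x_i))+D.$$
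*Then $E[S(\tilde v)\mid U]\le C(S(v)+D+1)$. In particular, for a code of functions on $[0,1]^d$,*
$$R_n(m_n,m)\le C\,(K(m,n)+n^{-d}).\tag{2}$$

**Proof.** Put $Z(w):=\sum_{x_i\in\Omega}[\rho(Y_i-w(x_i))-\rho(\varepsilon_i)]$. The summands are independent and bounded by $|w(x_i)-m(x_i)|$, and $EZ(w)\geq c_1S(w)$. Hoeffding's lemma gives
$$E\exp\{c_1^2S(w)/2-c_1Z(w)\}\le1.$$
Multiply by $e^{-\lambda(w)}$, sum over the code and apply Jensen's inequality. Since $c_1A\geq1$,
$$\tfrac12c_1^2\,ES(\tilde v)\le c_1E[Z(\tilde v)+A\lambda(\tilde v)]+\log2\le c_1(c_2S(v)+D)+\log2.$$
For (2), take all design points, $v\in\mathcal V$ and $D=A\lambda(v)$. The mean of $S(v)$ over $U$ is $n^d\|v-m\|^2$, and truncation does not increase this distance. □

## 3 Consistency of $m_n$ at jump points under Assumption $\mathcal A$

Embed the index set in the smallest cube $\{0,\dots,2^J-1\}^d$ and call its dyadic subcubes *blocks*. A *wedge* on a block of side $s$ is a function on its design points which is constant on a half-space and on its complement, with both values in $s^{-d}\mathbb Z\cap[0,1]$. By Sauer's lemma there are at most $(s^d+1)^{d+3}\le(2s)^{d(d+3)}$ wedges.

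The *wedge code* consists of all partitions into blocks with one wedge on each block. A block of side $s$ contributes $(d(d+3)+2)\log(2s)$ to the length. For the partitions of any one block we have $\sum e^{-\lambda}\le1/2$. This follows by induction on $s$, because the undivided block contributes at most $1/4$ and the proper partitions at most $2^{-2^d}$. The criterion (1) is additive over blocks, so dynamic programming finds $m_n$ in polynomial time.

A *surface piece* is a subset $\Gamma$ of $(0,1)^d$ which, in some orthonormal coordinates, is the graph of a Lipschitz function on a closed $(d-1)$-dimensional cube. Fix $r\geq\sqrt d$, and let $\Gamma_n$ be the set of design points within distance $r/n$ of $\Gamma$. Its size is of exact order $n^{d-1}$.

**Theorem 1** *Let Assumption $\mathcal A$ hold and let $m_n$ be based on the wedge code. Then, for every $V$, every $m\in\mathcal M(V)$ and every surface piece $\Gamma$,*
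$$\lim_{n\to\infty}E\,\frac1{\#\Gamma_n}\sum_{x_i\in\Gamma_n}(m_n(x_i)-m(x_i))^2=0.$$

The estimator uses neither $V$ nor $\Gamma$. Up to a set of surface measure zero, the jump set of $m$ is covered by countably many surface pieces. The theorem concerns the average along such a piece, and not a single prescribed pixel.

**Proof.** In this proof, constants may also depend on $\Gamma$ and $r$. Fix a power of two $k$, let $n\geq k$, and condition on $U$. Let $\mathcal Q_s$ be the set of blocks of side $s$ which meet $\Gamma_n$. Then $\#\mathcal Q_s\le C(n/s)^{d-1}$. Let $\Omega$ be the set of design points in the blocks of $\mathcal Q_k$, and put
$$D:=(n/k)^{d-1}\log(2k).$$

Start with the partition of $m_n$. Split every block which meets $\Gamma_n$ and has side larger than $k$, and repeat this as long as possible. Each new block inherits the old wedge, with the values rounded to its own grid. Call the result $\tilde m$.

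There are at most $C(n/s)^{d-1}$ new blocks of each side $s\geq k$. On each of them, the rounding errors add up to at most 1. Because $d\geq2$, summation over the dyadic sides gives
$$\lambda(\tilde m)\le\lambda(m_n)+CD,\qquad\sum_i|\tilde m(x_i)-m_n(x_i)|\le CD.$$
Hence $\tilde m$ minimizes (1) up to $CD$.

Every block of $\tilde m$ lies in a block of $\mathcal Q_k$ or is disjoint from all of them. On each block of $\mathcal Q_k$, let $v$ be the wedge which is closest to $m$ at the design points. Compare $\tilde m$ with the function which equals $v$ on these blocks and $\tilde m$ elsewhere. The terms of (1) belonging to the other blocks cancel. Thus Lemma 1 applies to the restriction of $\tilde m$ to $\Omega$, and
$$E[S(m_n)\mid U]\le C(S(v)+D).\tag{3}$$

To bound $S(v)$ we use the Federer–Vol'pert theorem (Ambrosio et al. (2000), Theorem 3.78). It says that $\mathcal H^{d-1}$-almost every $y$ is a Lebesgue point or an approximate jump point of $m$. For such $y$ there is a $[0,1]$-valued function $g_y$, constant on each side of a hyperplane through $y$, with
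$$\lim_{t\to0}t^{-d}\int_{|x-y|\le t}|m(x)-g_y(x)|\,dx=0.$$

Put $r':=r+1+k\sqrt d$. For each block in $\mathcal Q_k$, the points $y\in\Gamma$ within distance $r'/n$ of all its design points have surface measure at least $c\,n^{1-d}$. Compare $v$ on this block with the rounded $g_y$ and average over these $y$. This gives
$$S(v)\le CD+Cn^{d-1}\int_\Gamma\ \sum_{|x_i-y|\le r'/n}|m(x_i)-g_y(x_i)|\,d\mathcal H^{d-1}(y).$$
The mean of the inner sum over $U$ is at most $n^d\int_{|x-y|\le r'/n}|m-g_y|$. This is bounded and tends to zero. By (3) and dominated convergence,
$$\limsup_{n\to\infty}n^{1-d}ES(m_n)\le Ck^{1-d}\log(2k).$$
Since $\Gamma_n\subset\Omega$ and $C$ does not depend on $k$, it remains to let $k\to\infty$. □

## 4 The risk of $m_n$ at each resolution under Assumption $\mathcal A$

All sequences $a,b$ below are nonnegative and indexed by $j\geq1$.

**Theorem 2** *There is a code, depending only on $d$, for which the following holds under Assumption $\mathcal A$. Let $m\in\mathcal M(V)$, and suppose that $m$ takes only the values 0 and 1 or that $d\geq3$. Then there are sequences with $\|a\|_{\ell^p}+\|b\|_{\ell^1}\le CV$ such that*
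$$nR_n(m_n,m)\le a_j+j^{1/d}b_j\qquad\text{for }2^j\le n<2^{j+1}.$$

The geometric part of the proof is Lemma 2. Proposition 1 turns it into a code.

Let $E\subset[0,1]^d$ be a finite union of dyadic cubes, and put $u:=1_E$ and $P:=\operatorname{Per}(E)$. A *run* is a maximal piece of a line on which $u$ is constant. For a point $z$ and a unit vector $\theta$, let $s(z,\theta)\in[0,\infty]$ be the length of the run through $z$ with direction $\theta$. We write $d\theta$ for the uniform distribution on the unit sphere.

Let $Q\subset[0,1]^d$ be a dyadic cube of level $l\geq0$, that is, of side $\ell=2^{-l}$. Write $tQ$ for the concentric cube of side $t\ell$. The amount of short runs near $Q$ is measured by
$$W(Q):=\ell^{-d}\int\big|\{z\in5Q:\ s(z,\theta)\le5\sqrt d\,\ell\}\big|\,d\theta,\qquad w_l:=2^{-l(d-1)}\sum_{Q\text{ of level }l}W(Q).$$

Let $c_0$ be a quarter of the volume of a ball of radius $1/2$. Call $Q$ *white* if $|E\cap3Q|<c_0\ell^d$, *black* if $|3Q\setminus E|<c_0\ell^d$, and *mixed* otherwise. A half-space is *balanced* for $Q$ if it and its complement each cover a volume of at least $c_0\ell^d/2$ in $3Q$. Finally, put $\Delta_Q(F,F'):=\ell^{-d}|(F\triangle F')\cap3Q|$.

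**Lemma 2**

*(a) $\sum_{l\geq0}w_l\le CP$.*

*(b) If $Q$ is white, then $|E\cap2Q|\le2W(Q)\ell^d$. If $Q$ is black, the same holds for the complement of $E$.*

*(c) If $Q$ is mixed, then $\Delta_Q(E,H)\le C\sqrt{W(Q)}$ for some balanced half-space $H$.*

**Proof.** (a) Along a line with direction $\theta$, the integral of $1/s(\cdot,\theta)$ is the number of bounded runs of positive length. This is at most the number of jumps of $u$ on the line. Integration over the parallel lines gives $\int dz/s(z,\theta)\le P$. The cubes $5Q$ of one level overlap at most $5^d$ times, so
$$\sum_lw_l\le5^d\iint\sum_l2^l\,1\{s(z,\theta)\le5\sqrt d\,2^{-l}\}\,dz\,d\theta\le C\iint\frac{dz\,d\theta}{s(z,\theta)}\le CP.$$

For (b) and (c), rescale so that $\ell=1$ and write $W=W(Q)$.

(b) Let $Q$ be white and $x\in E\cap2Q$. If $s(x,\theta)>1$, one of the segments $x\pm[0,\frac12]\theta$ lies in $E$. If this happened for half of the directions, $E$ would fill a quarter of the ball of radius $1/2$ about $x$. This ball lies in $3Q$, so $Q$ would not be white. Hence $s(x,\theta)\le1$ for at least half of the directions. Integration over $x$ gives the claim. The black case is the same.

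(c) We may assume that $W$ is below a small constant, since otherwise any balanced half-space will do. Fix a smooth $\chi\geq0$ which equals 1 on $3Q$ and is supported in the interior of $5Q$. With $\sigma_d$ the area of the unit sphere, put
$$G(x):=\frac1{\sigma_d}\int u(z)\,\operatorname{div}_z\big((z-x)\chi(z)\big)\,dz.$$
This function is affine in $x$. We show that $H:=\{G>0\}$ has the required properties.

Let $x\in3Q$, and let $R=R(x,\theta)\le5\sqrt d$ be the distance at which the ray $x+r\theta$ leaves $5Q$. In polar coordinates about $x$,
$$G(x)=\iint_0^Ru(x+r\theta)\,\varphi'(r)\,dr\,d\theta,\qquad\varphi(r):=r^d\chi(x+r\theta).$$
Here $\varphi\geq0$, $\varphi(0)=\varphi(R)=0$ and $|\varphi'|\le C$.

Consider the runs which meet the segment $0\le r\le R$. Let $\tau(x,\theta)$ be the total length of those other than the first and the last. Each of these lies in $5Q$ and has length at most $5\sqrt d$. By Fubini's theorem,
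$$\int_{3Q}\int\tau\,d\theta\,dx\le CW.$$

Let $r_1=r_1(x,\theta)$ be the start of the last run if the value of $u$ on it differs from $u(x)$. Otherwise put $r_1:=R$. Apart from a set of length at most $\tau$, the set $\{r\le R:u(x+r\theta)\neq u(x)\}$ equals $(r_1,R]$. Since $\int_0^R\varphi'=0$,
$$(2u(x)-1)\,G(x)=-\iint_0^R1\{u(x+r\theta)\neq u(x)\}\,\varphi'(r)\,dr\,d\theta\ \geq\ \int\big(\varphi(r_1)-C\tau\big)\,d\theta.\tag{4}$$
On $E\triangle H$ the left side equals $-|G(x)|$. Therefore
$$\int_{(E\triangle H)\cap3Q}|G|\le CW.\tag{5}$$

Next we show that $G$ is not small. For every $x\in3Q$, the points of $3Q$ at which $u\neq u(x)$ have volume at least $c_0$. Such a point lies either in one of the runs counted by $\tau$ or beyond $r_1$. In the second case $x+r_1\theta\in3Q$ by convexity. Hence
$$c_0\le C\int\big(\tau+1\{x+r_1\theta\in3Q\}\big)\,d\theta.$$
For small $W$, the pairs $(x,\theta)$ with $x+r_1\theta\in3Q$ thus have measure at least $c$.

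For these pairs, $x+r_1\theta$ is the point where the last run in $5Q$ of the oriented line begins. This point depends only on the oriented line. So the pairs among them with $r_1\le\epsilon$ have measure at most $C\epsilon$, and for the others $\varphi(r_1)\geq\epsilon^d$. With a small fixed $\epsilon$, integration of (4) gives $\int_{3Q}|G|\geq c$ for small $W$.

An affine function with this property either has a gradient of norm at least $c'$ or satisfies $|G|\geq c'$ on $3Q$. In both cases $|\{x\in3Q:|G(x)|\le t\}|\le Ct$ for all $t>0$. With (5) we obtain
$$\Delta_Q(E,H)\le\inf_{t>0}(Ct+CW/t)\le C\sqrt W.$$
As $Q$ is mixed and $W$ is small, $H$ is a balanced half-space. □

**Proposition 1** *There is a code containing the zero function with length 0 such that every Borel set $E\subset[0,1]^d$ of finite perimeter $P$ satisfies*
$$2^jK(1_E,2^j)\le a_j+j^{1/d}b_j\quad(j\geq1)$$
*for some sequences with $\|a\|_{\ell^p}+\|b\|_{\ell^1}\le CP$.*

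**Proof.** It is enough to treat finite unions of dyadic cubes. Indeed, by the coarea formula, suitable level sets of $\Pi_l1_E$ with levels in $(1/4,3/4)$ converge to $E$ and have perimeter at most $CP$. The functional $K(\cdot,t)$ is continuous, and the sequences $a,b$ converge termwise along a subsequence.

*Nets.* Scale a cube $Q$ to unit size and describe a half-space by its unit normal and its offset. The boundary of a balanced half-space passes through the centre of a ball of radius $c$ in $3Q$. Hence, on balanced half-spaces, $\Delta_Q$ is comparable with the Euclidean distance of the parameters. For $0<\eta\le1$, fix a maximal $\eta$-separated set of balanced half-spaces. A subset of this net with diameter $t$ has at most $C(1+t/\eta)^d$ elements.

*States.* Let $j\geq1$, $0\le L\le j$ and $\eta:=2^{-d(j-L)}$. We give each cube of level at most $L$ a *state*. For a white or black cube this is its colour. For a mixed cube it is an element $H_Q$ of the net with
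$$\Delta_Q(E,H_Q)\le C\big(\sqrt{W(Q)}+\eta\big),$$
which exists by Lemma 2(c). By the isoperimetric inequality in $3Q$, there are at most $CP2^{l(d-1)}$ mixed cubes of level $l$.

The states of level $L$ define a function which equals 0, 1 or $1_{H_Q}$ on each cube. By Lemma 2(b) and $\sqrt W\le\eta+W/\eta$, its squared distance from $1_E$ is at most
$$C2^{-L}\eta\,(P+w_L/\eta^2).$$

Call a child $Q'$ of a white or black cube $Q$ *exceptional* if it does not have the colour of $Q$. Since $3Q'\subset2Q$, Lemma 2(b) shows that then $W(Q)\geq c$. So there are at most $C2^{l(d-1)}w_l$ exceptional cubes of level $l+1$.

*The code.* We use the following prefix-free binary description.

1. Write down $j$, $L$ and the state of the unit cube. This takes at most $Cj$ bits.
2. For those $l<L$ with $2^{-ld}\geq j2^{-jd}$, list the exceptional cubes of level $l+1$ with their states. Each entry takes at most $Cj$ bits.
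3. Go through the levels in increasing order. A child of a cube decoded as white or black receives the same colour unless it is listed. For a child $Q'$ of a cube $Q$ decoded as mixed, write down whether it is white, black or mixed. If it is mixed, order its net by the distance $\Delta_{Q'}$ from $H_Q$, and write down the rank of $H_{Q'}$.

A rank $\nu$ can be written with $C\log(2\nu)$ bits. In step 3 we have
$$\Delta_{Q'}(H_{Q'},H_Q)\le C\big(\sqrt{W(Q)}+\sqrt{W(Q')}+\eta\big).$$
So the rank takes at most $C(1+(W(Q)+W(Q'))/\eta^2)$ bits. Altogether, step 3 needs at most
$$C\sum_{l\le L}2^{l(d-1)}(P+w_l/\eta^2)$$
bits. The decoded states are correct outside the exceptional cubes which were not listed. Each of these adds at most its volume to the squared error.

Let the code consist of all functions described in this way, with the number of bits as length, together with the zero function. Kraft's inequality shows that this is a code.

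*The bound.* Put $\bar w_L:=\sum_{l\le L}2^{-(L-l)(d-1)}w_l$. By Lemma 2(a), $\sum_L\bar w_L\le P':=CP$. Write $k:=j-L$ and note that
$$2^{-L}\eta=2^{L(d-1)}2^{-jd}=2^{-j}2^{-(d-1)k}.$$
Using also $K(1_E,t)\le|E|$, we obtain the asserted inequality with
$$a_j:=C\min_{0\le k\le j}2^{-(d-1)k}\big(P+4^{dk}\bar w_{j-k}\big),$$
$$b_j:=C\,2^jj^{-1/d}\Big(\min\{|E|,j2^{-jd}\}+\sum_l2^{l(d-1)}w_l\min\{2^{-ld},j2^{-jd}\}\Big).$$

For $y>0$, the numbers $z_j:=2^jj^{-1/d}y$ grow by a factor of at least $\sqrt2$ at each step. Thus
$$\sum_{j\geq1}2^jj^{-1/d}\min\{y^d,j2^{-jd}\}=y^{d-1}\sum_{j\geq1}\min\{z_j,z_j^{1-d}\}\le Cy^{d-1}.$$
It follows that $\|b\|_{\ell^1}\le C|E|^{1-1/d}+C\sum_lw_l\le CP$.

Let $k_j$ be the smallest $k\geq1$ for which $k>j$ or $4^{dk}\bar w_{j-k}>P'$. The choice $k=k_j-1$ gives $a_j\le CP2^{-(d-1)k_j}$, so that $a_j^p\le CP^p4^{-dk_j}$. The pairs $(j-k_j,k_j)$ are distinct. Therefore
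$$\sum_j4^{-dk_j}\le\sum_j4^{-dj}+\sum_{L\geq0}\ \sum_{k:\,4^{-dk}<\bar w_L/P'}4^{-dk}\le1+2\sum_L\bar w_L/P'\le3.$$
Hence $\|a\|_{\ell^p}\le CP$. □

**Proof of Theorem 2.** For $d=2$, the claim follows from Proposition 1, from (2) and from the monotonicity of $K(m,t)$ in $t$.

Let $d\geq3$. For $q\geq0$ and $1\le k\le2^q$, choose $t_{qk}\in((k-1)2^{-q},k2^{-q})$ at which the perimeter of $\{m>t\}$ is at most its mean over this interval. The function $u_q:=2^{-q}\sum_k1\{m>t_{qk}\}$ satisfies
$$|m-u_q|\le2^{-q},\qquad TV(u_q)\le TV(m).$$
With $u_{-1}:=0$, the function $2^q(u_q-u_{q-1})$ takes integer values between $-3$ and $3$. Decomposing it into level sets gives
$$u_j=\sum_{q=0}^j2^{-q}\sum_{r=1}^6(-1)^r1_{E_{qr}},\qquad\operatorname{Per}(E_{qr})\le C2^qV.$$

The new code consists of all sums $\sum_{q\le j}2^{-q}\sum_r(-1)^rv_{qr}$, where the $v_{qr}$ belong to the code of Proposition 1. Such a sum has length $6(j+1)+\sum\lambda(v_{qr})$. This is a code because $2^6e^{-6}<1/2$. Denote its functional by $K^*$.

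By the Cauchy–Schwarz inequality, $\|\sum_q2^{-q}f_q\|^2\le4\sum_q3^{-q}\|f_q\|^2$. Put $h_q:=\lfloor q(\log_23)/d\rfloor$. Then $3^{-q}\le2^{-dh_q}$, and $h_q<j$ for $q\le j$. We obtain
$$2^jK^*(m,2^j)\le Cj2^{-j}+C\sum_{q\le j}\sum_r2^{-(d-1)h_q}\cdot2^{j-h_q}K(1_{E_{qr}},2^{j-h_q}).$$
Since $d\geq3$, we have $2^{-(d-1)h_q}\le C3^{-2q/3}$. Now apply Proposition 1 to each $E_{qr}$ and use the triangle inequality in $\ell^p$ and $\ell^1$. The resulting sequences have norms at most $CV\sum_q2^q3^{-2q/3}$. This series converges because $3^{2/3}>2$. An application of (2) completes the proof. □

## 5 The cumulative risk of $m_n$ under Assumption $\mathcal A$

For $d=2$ the last argument fails, because jumps of all heights contribute equally. We do not know whether Theorem 2 holds for all grey-level images in the plane. Its summed form holds in every dimension.

**Theorem 3** *For each $d\geq2$ there is a code such that, under Assumption $\mathcal A$, for all $V\geq1$ and $N\geq2$,*
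$$\sup_{m\in\mathcal M(V)}\ \sum_{n=1}^NR_n(m_n,m)\le CV(\log N)^{(d+1)/(2d)}.$$

For $d=2$ we use the majorizing measure theorem (Talagrand (2014), Chapter 2) in the following form. For a nonempty compact subset $T$ of a Euclidean space, put
$$\gamma(T):=\inf\ \sup_{x\in T}\sum_{k\geq0}2^{k/2}\operatorname{dist}(x,T_k).$$
The infimum runs over all subsets $T_k$ of the space with $\#T_0=1$ and $\#T_k\le2^{2^k}$. Then $\gamma(T)$ is comparable, up to universal factors, with $E\sup_{x\in T}\langle Z,x\rangle$ for a standard Gaussian vector $Z$. In particular, $\gamma(\operatorname{conv}T)\le C\gamma(T)$.

**Proof.** Put $J:=\lceil\log_2N\rceil$. Hölder's inequality gives
$$\sum_{j\le J}(a_j+j^{1/d}b_j)\le J^{(d+1)/(2d)}\big(\|a\|_{\ell^p}+\|b\|_{\ell^1}\big).$$
For $d\geq3$, the claim therefore follows from Theorem 2.

Let $d=2$ and $M:=2^J$. The same inequality, with $3J$ in place of $J$, shows that the code of Proposition 1 satisfies
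$$\int_0^{M^3}K(1_E,t)\,dt\le C\operatorname{Per}(E)\,J^{3/4}.\tag{6}$$
For $t\le2$ we have used $K(1_E,t)\le|E|\le C\operatorname{Per}(E)$.

Let $E\subset[0,1]^2$ be a nonempty union of dyadic squares of side $1/M$. Round its perimeter up to a power of two, $P_E\in[4/M,4M]$. Let $T$ consist of 0 and all functions $1_E/P_E$. This is a subset of the range of $\Pi_J$, which is a Euclidean space. We claim that
$$\gamma(T)\le CJ^{3/4}.\tag{7}$$

Form an auxiliary code from the following functions:

* the zero function, with length 0;
* the elements of $T$, each with length $M^2$;
* the functions $v/P$, with length $\lambda(v)+4J$, where $v$ is in the code of Proposition 1 and $P$ is a power of two in $[4/M,4M]$.

For $x=1_E/P_E$, its functional $K'$ satisfies
$$K'(x,t)\le\min\big\{C,\ \ P_E^{-2}K(1_E,t/P_E)+4J/t^2,\ \ M^2/t^2\big\}.$$
Use the three bounds for $t\le\sqrt J$, for $\sqrt J<t\le M^2$ and for $t>M^2$, respectively. With (6), this gives $\int_0^\infty K'(x,t)\,dt\le CJ^{3/4}$.

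Put $T_0:=\{0\}$. For $k\geq1$, let $T_k$ be the image under $\Pi_J$ of the auxiliary functions of length at most $2^{k-2}$. Then $\#T_k\le2\exp(2^{k-2})\le2^{2^k}$. The distances $\delta_k:=\operatorname{dist}(x,T_k)$ are nonincreasing, and
$$K'(x,t)\geq\min\{\delta_k^2,2^{k-2}/t^2\}\qquad(k\geq1).$$
For $\delta_k>0$ put $t_k:=2^{k/2}/\delta_k$. The intervals $(t_k/\sqrt2,t_k)$ are disjoint, and $K'(x,t)\geq\delta_k^2/4$ on the $k$-th of them. Hence $\sum_{k\geq1}2^{k/2}\delta_k\le CJ^{3/4}$. Since $\delta_0\le C$, this proves (7).

We may assume that $V$ is an integer. By the coarea formula, $\Pi_Jm$ lies in $CV\operatorname{conv}T$ for every $m\in\mathcal M(V)$. By (7) and the majorizing measure theorem, there are sets $T_k^{J,V}$ with at most $2^{2^k}$ elements such that, for all these $m$,
$$\sum_k2^{k/2}\epsilon_k\le CVJ^{3/4},\qquad\epsilon_k:=\operatorname{dist}(\Pi_Jm,T_k^{J,V}).$$
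The final code is the union of these sets over $k$, $J$ and $V$. An element of $T_k^{J,V}$ receives the length $2^{k+1}+2\log((J+1)(V+1))$.

Given $n$, use the first $k$ with $\epsilon_k^2\le2^k/n^2$. If $k\geq1$, then $2^k/n^2=2\min\{\epsilon_{k-1}^2,2^{k-1}/n^2\}$. Moreover, $\|m-\Pi_Jm\|^2\le CV/M$. So (2) gives
$$R_n(m_n,m)\le C\Big(\frac VM+\frac{\log((J+1)(V+1))}{n^2}+\sum_k\min\{\epsilon_k^2,2^k/n^2\}\Big).$$
Sum over $n\le N\le M$ and use $\int_0^\infty\min\{\epsilon_k^2,2^k/t^2\}\,dt=2\cdot2^{k/2}\epsilon_k$. □

**Corollary 1** *In the setting of Theorem 3, fix $m\in\mathcal M(V)$ and any positive sequence $\kappa_n\to\infty$. Then*
$$R_n(m_n,m)\le\frac{\kappa_n}{n\,(\log n)^{(d-1)/(2d)}}$$
*for all $n\geq2$ outside a set $\mathcal N$ with $\sum_{n\in\mathcal N,\,n\le N}1/n=o(\log N)$.*

**Proof.** If the inequality fails at some $n\le N$, then $1/n\le R_n(m_n,m)(\log N)^{1/p}/\kappa_n$. For every $n_0$, Theorem 3 bounds the sum of these $1/n$ by $n_0+CV\log N/\inf_{n>n_0}\kappa_n$. □

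## 6 Lower bounds under Assumptions $\mathcal B$ and $\mathcal B_0$

In this section, $\hat m$ is an arbitrary measurable function of $U$ and the observations. It may depend on the error distribution. We write $\bar R_n(\hat m)$ for the mean of $R_n(\hat m,m)$ over a random image $m$. The distribution of this image is the same for all $n$.

**Theorem 4** *Let $\|a\|_{\ell^p}\le1$ and $\|b\|_{\ell^1}\le1$.*

*(a) Under Assumption $\mathcal B$, there is a random $\{0,1\}$-valued image in $\mathcal M(2)$ such that every estimator satisfies*
$$n\bar R_n(\hat m)\geq c\,a_j\qquad\text{for }2^j\le n<2^{j+1},\ j\geq1.$$

*(b) Under Assumption $\mathcal B_0$, there is a random $\{0,1\}$-valued image in $\mathcal M(3)$ such that every estimator satisfies*
$$n\bar R_n(\hat m)\geq c\,(a_j+j^{1/d}b_j)\qquad\text{for }2^j\le n<2^{j+1},\ j\geq j_0(d,\sigma).$$

**Proof.** (a) Let $k_j$ be the largest integer in $[0,j]$ with $2^{-(d-1)k_j}\geq a_j$, and put $l_j:=j-k_j$. Then $\sum_j4^{-dk_j}\le C$.

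Fix a smooth nonzero function $\phi$ with values in $[0,1]$ and support in $(0,1)^{d-1}$. For a dyadic cube $Q\subset[0,1]^{d-1}$, let $\phi_Q$ be its copy of the same height on $Q$. Write $x=(x',x_d)$ and put $m(x):=1\{x_d\le h(x')\}$, where
$$h(x'):=\tfrac12+\alpha\cdot x'+\delta\sum_{j\geq1}2^{-dk_j-l_j}\sum_{Q\text{ of level }l_j}\xi_{jQ}\,\phi_Q(x').$$
Here $\alpha$ is uniform on $[0,1/(8d)]^{d-1}$, the $\xi_{jQ}$ are uniform on $\{0,1\}$, and all these variables are independent. The constant $\delta\le1/8$ will be chosen small. We have $1/2\le h\le3/4$.

Let $h_l$ collect the terms with $l_j=l$, and let $B_l$ be the sum of $2^{-dk_j}$ over these $j$. Their $k_j$ are distinct, so $\sum_lB_l^2\le C$. For $l\le l'$, integration by parts gives
$$\Big|\int\nabla h_l\cdot\nabla h_{l'}\Big|=\Big|\int h_{l'}\operatorname{div}\nabla h_l\Big|\le C\delta^2B_lB_{l'}2^{l-l'}.$$
Hence $\|\nabla h\|\le1/8+C\delta\le1$. The graph of $h$ then has area at most 2, and $m\in\mathcal M(2)$.

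Fix $n\in[2^j,2^{j+1})$ and a cube $Q$ of level $l_j$. Let $h^0$ and $h^1$ be the functions obtained from $h$ by setting $\xi_{jQ}$ equal to 0 and 1. Let $X$ be the number of design points between their graphs. This region has volume $\delta2^{-dj}\int\phi$. Therefore $EX\geq\delta\int\phi$.

At most $C2^{(d-1)k_j}$ columns of design points lie above $Q$. A column at $x'$ contributes at most one point to $X$. It does so only if $U_d-nh^0(x')$ lies modulo 1 in a fixed interval of length $2\delta2^{-(d-1)k_j}$.

Take two columns with indices $i'\neq i''$, and condition on everything except $U_d$ and $\alpha$. For the first column, the above quantity is uniform modulo 1 and independent of $\alpha$. For the second, it differs by $\alpha\cdot(i'-i'')$ plus a constant. Modulo 1, this difference has a density bounded by $1+8d$. Summing over the pairs of columns, we get $E[X(X-1)]\le C\delta^2$. Thus, for small $\delta$,
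$$\Pr(X=1)\geq EX-E[X(X-1)]\geq c\delta.$$

Now condition on $U$, $\alpha$ and all $\xi$'s other than $\xi_{jQ}$. If $X=1$, the value of $m$ at one design point above $Q$ equals $\xi_{jQ}$, and no other observation depends on $\xi_{jQ}$. Since $t^2+(1-t)^2\geq1/2$, the mean squared error at this point is at least $\omega/4$.

There are $2^{(d-1)l_j}\geq a_j2^{(d-1)j}$ disjoint cubes $Q$. Adding their contributions gives $n^d\bar R_n(\hat m)\geq c\,a_jn^{d-1}$.

(b) We add small spots to the image of (a), independently of it. Increase $b_j$ to $\max\{b_j,j^{-2}\}$ for $j\geq j_0\geq2$, so that $\sum_{j\geq j_0}b_j\le2$. With a small constant $\delta'$, put
$$y_j:=\delta'j^{1/d}2^{-j},\qquad N_j:=\lfloor b_jy_j^{1-d}/(4d)\rfloor.$$

Choose disjoint slabs of thickness $1/(8j^2)$ in $\{3/4<x_d<1\}$. If $j_0$ is large, the $j$-th slab contains $N_j$ disjoint groups, each made of at least $2^{j/2}$ disjoint cubes of side $y_j$. In each group choose one cube uniformly and independently, and set $m=1$ on it. The added perimeter is at most $\sum_j2dN_jy_j^{d-1}\le1$.

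For $2^j\le n<2^{j+1}$ and $j\geq j_0$, each cube of side $y_j$ contains between $(\delta'/2)^dj$ and $(3\delta')^dj$ design points. Condition on $U$ and on the whole image apart from the choice in one group. The Kullback–Leibler divergence between any two choices is at most $(3\delta')^dj/\sigma^2$. For small $\delta'$, this is at most $\frac14\log2^{j/2}$. By Fano's inequality, every rule misidentifies the chosen cube with probability at least $1/2$.

Apply this to the rule which picks the candidate image closest to $\hat m$ on the design points of the group. Any two candidates have squared distance at least $cj$ there. So whenever the rule fails, $\hat m$ has a squared error of at least $cj/4$ on the group. Summing over the groups gives
$$n^d\bar R_n(\hat m)\geq c\,jN_j\geq c\,j^{1/d}b_jn^{d-1}.$$
The bound of (a) remains true conditionally on the spots. The average of the two bounds is the claim. □

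**Corollary 2** *Let Assumptions $\mathcal A$ and $\mathcal B$ hold and fix $V\geq2$. Then, for $N\geq4$,*
$$c\,(\log N)^{\frac{d+1}{2d}}\ \le\ \inf_{\hat m_1,\dots,\hat m_N}\ \sup_{m\in\mathcal M(V)}\ \sum_{n=1}^NR_n(\hat m_n,m)\ \le\ CV(\log N)^{\frac{d+1}{2d}}.$$

**Proof.** The upper bound is Theorem 3. For the lower bound, put $J:=\lfloor\log_2N\rfloor-1$. Apply Theorem 4(a) with $a_j=J^{-1/p}$ for $j\le J$ and $a_j=0$ otherwise. □

Sequences with a single nonzero term give the minimax risk at one resolution. Under Assumption $\mathcal B$ and for $V\geq2$, it is at least $c/n$. For Gaussian errors and fixed $V\geq3$, it is at least $c(\log n)^{1/d}/n$, and by Theorem 2 this is the exact order if $d\geq3$. Corollary 1 shows that every fixed image is reconstructed faster than this at most resolutions.

For Gaussian errors, the exceptional resolutions in Corollary 1 cannot be removed. Let $b_j$ be a small multiple of $j^{-1/(2d)}$ if $j$ is a power of two, and zero otherwise. In the proof of Theorem 4(b), the proportion of groups in which the rule fails is bounded by 1 and has mean at least $1/2$. By Fatou's lemma, every sequence of estimators therefore has a fixed image in $\mathcal M(3)$ with $\limsup_nnR_n=\infty$. These errors are caused by the isolated spots. Along every surface piece, Theorem 1 gives consistency with no exceptional resolutions.

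## References

[1] Ambrosio, L., Fusco, N. and Pallara, D. (2000). Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford.

[2] Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? Ann. Statist. 37, 1172-1206.

[3] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. IEEE Trans. Inform. Theory 37, 1034-1054.

[4] Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. Ann. Statist. 25, 2607-2625.

[5] Chandrasekaran, V., Wakin, M. B., Baron, D. and Baraniuk, R. G. (2009). Representation and compression of multidimensional piecewise functions using surflets. IEEE Trans. Inform. Theory 55, 374-400.

[6] Chatterjee, S. and Goswami, S. (2021). New risk bounds for 2D total variation denoising. IEEE Trans. Inform. Theory 67, 4060-4091.

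[7] Cheeger, J., Kleiner, B. and Naor, A. (2011). Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. Acta Math. 207, 291-373.

[8] Chu, C. K., Glad, I. K., Godtliebsen, F. and Marron, J. S. (1998). Edge-preserving smoothers for image processing. J. Amer. Statist. Assoc. 93, 526-541.

[9] David, G. and Semmes, S. (1993). Analysis of and on Uniformly Rectifiable Sets. American Mathematical Society, Providence.

[10] del Álamo, M., Li, H. and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. Ann. Statist. 49, 1318-1346.

[11] Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. Duke Math. J. 172, 1781-1811.

[12] Donoho, D. L. (1999). Wedgelets: Nearly minimax estimation of edges. Ann. Statist. 27, 859-897.

[13] Dorronsoro, J. R. (1985). A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 21-31.

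[14] Hillebrand, M. and Müller, Ch. H. (2006). On consistency of redescending M-kernel smoothers. Metrika 63, 71-90.

[15] Hillebrand, M. and Müller, Ch. H. (2007). Outlier robust corner-preserving methods for reconstructing noisy images. Ann. Statist. 35, 132-165.

[16] Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. Proc. 29th Conference on Learning Theory. arXiv:1603.09388.

[17] Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. Invent. Math. 102, 1-15.

[18] Korostelev, A. P. and Tsybakov, A. B. (1993). Minimax Theory of Image Reconstruction. Springer, New York.

[19] Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica 9, 161-187.

[20] Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. Appl. Comput. Harmon. Anal. 33, 370-387.

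[21] Orponen, T. (2021). An integralgeometric approach to Dorronsoro estimates. Int. Math. Res. Not.

[22] Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. Advances in Neural Information Processing Systems 29.

[23] Talagrand, M. (2014). Upper and Lower Bounds for Stochastic Processes. Springer, Heidelberg.

[24] Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.
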